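# Reaching the Minimal Blind Sampling Rate with a Fixed Converter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable blind sampling of multiband signals with total bandwidth $\mathcal B$ requires a rate of at least $2\mathcal B$. The dual-frequency aliasing wideband converter (DAWC) of Xiao and Wang aims at this rate by mixing with two fundamental frequencies and then retuning to the detected subbands. We ask what additional frequencies achieve when retuning is not allowed. We prove that a fixed converter with aliasing frequencies in a group $\Gamma$ can be stable at exactly $2\mathcal B$, for all subband locations, if and only if the subband widths take finitely many values, all in $\Gamma$. One explicit mixing waveform, one filter and one analog-to-digital converter (ADC) suffice. The finiteness condition is necessary for every time-localized linear sampler. When only $\mathcal B$ and a bound $N\ge2$ on the number of subbands are known, the best condition number at rate $2\mathcal B+\delta$ lies, up to constants, between $\delta^{-1+3/\sqrt N}$ and $\delta^{-1}$.

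## I. Introduction

Wideband receivers often monitor a frequency range in which only a few subbands are in use. If these have total width $\mathcal B$, stable sampling requires a rate of at least $\mathcal B$ [1]. If their locations are unknown, the requirement rises to $2\mathcal B$, provided that this is below the Nyquist rate [2].

Conventional schemes, such as the multi-coset sampler (MCS) [3] and the modulated wideband converter (MWC) [4], alias the spectrum by multiples of one frequency $f_p$. They come arbitrarily close to $2\mathcal B$. The argument of [2] shows that they reach it when every width is a multiple of $f_p$. For unequal widths in general, the absence of a periodic scheme of minimal rate was noted in [5].

Xiao and Wang [6] recently proposed the DAWC, which aliases by the frequencies $mf_p+kf_c$, estimates the subbands, and tunes further channels to them. It thus adds two ingredients at once: a second fundamental frequency and feedback. The bound $2\mathcal B$, however, concerns samplers fixed in advance. This suggests a question. *Without feedback, for which subband widths can the boundary be reached exactly, and how many fundamental frequencies does it take?*

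Two lines of work bear on this question. The first concerns rates above the critical one, where universal sampling sets exist [7], [8]. For arbitrary spectral sets and finite observation windows, Lim and Franceschetti [9] place the blind threshold at $2\mathcal B$. The second concerns Riesz bases of exponentials, which sample at the critical rate. Each finite union of intervals has one, with complex [10] or real [11] frequencies, constructed for that particular set.

The closest result is due to Lev [12], building on Kozma and Lev [13]. If all interval lengths lie in $\mathbb Z\alpha+\mathbb Z\beta$, a quasicrystal gives a Riesz basis. This quasicrystal does not depend on the locations, although uniform bounds are not stated. A diophantine condition is also necessary within the quasicrystal family [13]. To our knowledge, no critical sampler valid for all locations was known for three or more rationally independent widths.

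In this paper, we construct such a sampler for arbitrary widths and prove a matching converse. The number of fundamental frequencies needed is exactly the dimension of the span of the widths over $\mathbb Q$. In particular, the second frequency of the DAWC enlarges the set of admissible widths from $\mathbb Zf_p$ to $\mathbb Zf_p+\mathbb Zf_c$, and no further. If infinitely many widths are possible, no fixed sampler reaches the boundary. For completely unknown widths, we determine the growth exponent of the noise amplification near the boundary to within $3/\sqrt N$.

Section II formulates the problem, Section III gives the converter, and Section IV proves the converse. Section V treats unknown widths and Section VI concludes. The lemmas are proved in the appendices.

## II. Background and Problem Formulation

### A. Notations

The Nyquist band is $\mathcal F=[0,W)$, and $\mathrm j$ is the imaginary unit. A signal $x(t)$ is identified with its spectrum $X\in L^2(\mathcal F)$. Functions are extended by zero outside their domains. All frequency sets are finite unions of half-open intervals. For such a set, $|S|$ is its measure, $S^c=\mathcal F\setminus S$, and $P_S$ is multiplication by its indicator. The frequency shift by $g$ is $(T_gX)(f)=X(f-g)$. We write $\Omega\triangleq2\mathcal B$ and assume $\Omega<W$.

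### B. Signals and Samplers

A *profile* is a list of at most $N$ positive widths with sum $\mathcal B$. A *catalog* $\mathcal C$ is a nonempty set of profiles. It represents what the designer knows about the widths. The class $\mathcal M(\mathcal C)$ consists of all spectra supported on disjoint intervals in $\mathcal F$ whose lengths, in some order, form a profile in $\mathcal C$. The locations are arbitrary, and the intervals may touch.

**Definition 1.** A *sampler* is a nonzero bounded map $\Phi x=(\langle x,\varphi_k\rangle)_k\in\ell^2$ whose kernels are bandlimited to $\mathcal F$ and satisfy $|\varphi_k(t)|\le\psi(t-t_k)$. Here $\psi\in L^2(\mathbb R)$, and the number of instants $t_k$ in a unit interval is bounded. The *rate* is $\limsup_{u\to\infty}\#\{k:|t_k|\le u\}/(2u)$.

This includes pointwise sampling on any separated set. It also includes every *converter*, by which we mean finitely many channels, each a finite cascade of multitone mixers and bounded time-invariant filters followed by a uniform ADC. Placing the output spectra side by side, a converter of overall rate $R$ becomes a finite sum
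$$\Phi=\sum_g h_gT_g:\ L^2(\mathcal F)\to L^2[0,R),\qquad h_g\in L^\infty. \tag{1}$$

**Definition 2.** For a subgroup $\Gamma\subseteq\mathbb R$, a *$\Gamma$-converter* is a converter for which $\Phi^*\Phi$ is a finite sum $\sum_gh_gT_g$ with all $g\in\Gamma$.

This holds whenever the tone frequencies and ADC rates lie in $\Gamma$. An ADC behind an ideal anti-aliasing filter imposes no condition. Thus the MCS and MWC are $\mathbb Zf_p$-converters, and the fixed channels of the DAWC form a $(\mathbb Zf_p+\mathbb Zf_c)$-converter.

### C. Stability and the Lower Bound

As in [2], a sampler is *stable* on $\mathcal M(\mathcal C)$ if its condition number
$$\kappa\triangleq\|\Phi\|\sup_{X\ne X'\in\mathcal M(\mathcal C)}\frac{\|X-X'\|}{\|\Phi X-\Phi X'\|}$$
is finite. With noise of norm at most $\epsilon$, any signal of the class that fits the samples to within $\epsilon$ then has error at most $2\kappa\epsilon/\|\Phi\|$.

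A *test set* is a disjoint union of intervals in $\mathcal F$ whose lengths are, in any order, the entries of two profiles of $\mathcal C$, possibly equal. It has measure $\Omega$.

**Lemma 1.** The differences of elements of $\mathcal M(\mathcal C)$ are exactly the spectra supported on a test set.

The proof is in Appendix A. Stability is therefore a uniform lower bound on sets of measure $\Omega$, which is the origin of the bound $R\ge2\mathcal B$.

Let $\Sigma\subseteq[0,\Omega]$ consist of all sums of subcollections of the entries of two profiles. It contains $0$ and $\Omega$. Let $\Delta$ be the infimum of the distances between its distinct points. Then $\Delta>0$ if and only if $\mathcal C$ is finite.

## III. The Proposed Converter

### A. The Spectral Analysis of the Null Space

Assume that $\mathcal C$ is finite. We first choose the signals that the converter will discard. For $\lambda\ge\Delta^{-2}\ln(8N+1)$, put
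$$H\triangleq\sum_{r\in\Sigma}c_rT_r,\qquad c_r\triangleq e^{-\lambda r^2},\qquad \Theta\triangleq e^{2\lambda\Omega W}.$$
The operator $H$ maps $L^2[0,W-\Omega)$ into $L^2(\mathcal F)$. Since $\Sigma$ is $\Delta$-separated, every $r'\in\Sigma$ satisfies
$$\sum_{r\in\Sigma\setminus\{r'\}}e^{-\lambda(r-r')^2}\le2\sum_{k\ge1}(8N+1)^{-k}=\frac1{4N}. \tag{2}$$
In particular, $\|H\|\le2$.

**Lemma 2.** For every test set $S$, the map $P_{S^c}H:L^2[0,W-\Omega)\to L^2(S^c)$ is invertible, and its inverse has norm at most $2\Theta$.

The proof is in Appendix B. The idea is to push the gaps of $S$ together. Each gap moves by an element of $\Sigma$, and this monotone rearrangement is the optimal transport for the quadratic cost. The weights $c_r$ therefore make it the dominant part of $H$, wherever the subbands lie.

Reducing multiband sampling to a convolution equation goes back to [10], [14]. The rescaling in our proof is a continuous analogue of the assignment-based matrix scaling of [15].

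### B. The Mixing Waveform

The operator $H$ has two inverses among formal series of shifts:
$$H_+=\sum_{k\ge0}(I-H)^k,\qquad H_-=c_\Omega^{-1}T_{-\Omega}\sum_{k\ge0}\big(I-c_\Omega^{-1}T_{-\Omega}H\big)^k .$$
The first uses shifts in $[0,\infty)$ and the second uses shifts in $(-\infty,-\Omega]$. Only finitely many terms contribute shifts to any bounded interval. Write $H_+-H_-=\sum_gs_gT_g$ and define
$$s(t)\triangleq\sum_{-W<g<\Omega}s_g\,e^{\mathrm j2\pi gt}. \tag{3}$$

The converter multiplies $x(t)$ by $s(t)$, applies the ideal filter with passband $[0,\Omega)$, and samples at rate $\Omega$. The shifts omitted from (3) move $\mathcal F$ off the passband. Hence, up to a scalar,
$$\Phi X=P_{[0,\Omega)}(H_+-H_-)X. \tag{4}$$

### C. The Sampling Rate and Stability

**Theorem 1.** Let $\mathcal C$ be finite, with all widths in a group $\Gamma$, and take $\lambda=\Delta^{-2}\ln(8N+1)$. Then (4) is a $\Gamma$-converter of rate exactly $2\mathcal B$. It is stable on $\mathcal M(\mathcal C)$, with
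$$\kappa\le40\,(8N+1)^{4\Omega W/\Delta^2}.$$

*Proof.* All tones in (3) lie in the group generated by $\Sigma$, and so in $\Gamma$. Since $H_\pm H=I$, we have $\Phi HZ=0$ for $Z\in L^2[0,W-\Omega)$.

For $X_0\in L^2[0,\Omega)$, the function $H_-X_0$ is supported on negative frequencies, so $\Phi X_0=P_{[0,\Omega)}H_+X_0$. As $H$ and $H_+$ only shift upward, $P_{[0,\Omega)}H\Phi X_0=X_0$. Thus $\|X_0\|\le2\|\Phi X_0\|$.

Now let $X$ be supported on a test set $S$. Lemma 2 for the test set $[0,\Omega)$ gives a decomposition $X=X_0+HZ$ with $X_0\in L^2[0,\Omega)$. Then $\Phi X=\Phi X_0$ and $P_{S^c}HZ=-P_{S^c}X_0$. Lemma 2 for $S$ gives $\|Z\|\le2\Theta\|X_0\|$, and therefore
$$\|X\|\le(1+4\Theta)\|X_0\|\le10\,\Theta\,\|\Phi X\|. \tag{5}$$

It remains to bound $\|\Phi\|$. By (2), the coefficients of $H_+$ have absolute sum at most $2$. For $H_-$, note that $c_{\Omega-d}/c_\Omega=e^{2\lambda\Omega d}e^{-\lambda d^2}$. Give $T_{-d}$ the multiplicative weight $e^{-2\lambda\Omega d}$. By (2), the geometric series in $H_-$ has weighted absolute sum at most $2$. Only its terms with $d<W-\Omega$ enter (3), and they contribute at most $2e^{\lambda\Omega^2+2\lambda\Omega(W-\Omega)}\le2\Theta$. Hence $\|\Phi\|\le4\Theta$, and Lemma 1 gives $\kappa\le40\Theta^2$. ∎

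**Remark 1.** If the widths lie in $\mathbb Zf_p+\mathbb Zf_c$, then $s(t)=\sum a_{m,k}e^{-\mathrm j2\pi(mf_p+kf_c)t}$. The converter is then a single DAWC channel, with a wider passband and a different range of indices.

The same null space gives a location-independent version of the theorem of [10].

**Corollary 1.** Fix positive lengths $\ell_1,\dots,\ell_m$ with sum less than $W$. There is one sequence $\{z_k\}$ in a horizontal strip of $\mathbb C$ such that $\{e^{\mathrm j2\pi z_kf}\}$ is a Riesz basis of $L^2(S)$ for every disjoint union $S\subset\mathcal F$ of intervals with these lengths. The Riesz bounds do not depend on $S$.

The proof is in Appendix C.

## IV. Necessary Conditions for Reaching the Boundary

### A. Definitions and Lemmas

For a periodic converter, the arguments below are linear algebra on the sensing matrix. The next lemma, an operator form of Landau's dimension count [1], makes that algebra available for every sampler. The trace $\tau$ measures dimension per unit time. From now on, $\eta\triangleq\kappa^{-2}$.

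**Lemma 3.** Let $\Phi$ be a stable sampler of rate at most $R$. There is a von Neumann algebra with a faithful normal finite trace $\tau$ that contains:

- a copy of the Boolean algebra of projections $P_S$, with $P_{\mathcal F}=I$ and $\tau(P_S)=|S|$;
- a projection $Q$ with $\tau(Q)\le R$ such that, whenever $S$ is contained in a test set,
$$P_SQP_S\ge\eta P_S. \tag{6}$$

The proof is in Appendix D. The projection $Q^\perp=I-Q$ represents the null space. By (6), $\|P_SQ^\perp\|^2\le1-\eta$, so every test set $S$ satisfies
$$\|P_Sv\|^2\le(1-\eta)\|v\|^2\qquad(v\in\operatorname{ran}Q^\perp). \tag{7}$$
Let $K_U$ be the projection onto $\operatorname{ran}Q^\perp\cap\operatorname{ran}P_U$. The dimension formula $\tau(E\wedge E')+\tau(E\vee E')=\tau(E)+\tau(E')$ gives
$$\tau(K_U)\ge|U|-\tau(Q). \tag{8}$$
For a test set, (7) forces $K_S=0$. Hence $R\ge\tau(Q)\ge\Omega$, which recovers the bound of [2].

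**Lemma 4.** Let $\Phi$ be a stable $\Gamma$-converter of rate $\Omega$, and let $S$ be a test set. There is an operator $D:L^2(\mathcal F)\to L^2(S)$ with $\Phi D=\Phi$ that is a norm limit of finite sums $\sum_{g\in\Gamma}h_gT_g$.

The proof is in Appendix E.

### B. Main Results

**Theorem 2.** Let $\Phi$ be a sampler of rate $2\mathcal B$ that is stable on $\mathcal M(\mathcal C)$.

(i) The catalog $\mathcal C$ is finite, and
$$4\kappa^2\ln\kappa\ \ge\ \log_2\frac{W-\Omega}{2\Delta}. \tag{9}$$

(ii) If $\Phi$ is a $\Gamma$-converter, every width in $\mathcal C$ belongs to $\Gamma$.

Consequently, **a stable $\Gamma$-converter of rate $2\mathcal B$ exists if and only if $\mathcal C$ is finite and all its widths lie in $\Gamma$.**

Both parts are proved by sliding a subband. Comparisons between translated spectra also underlie the nonexistence theorems for Riesz bases in [16], [17]. The halving step below follows the Gurarii–James estimate for bases in uniformly convex spaces [18], [19].

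*Proof of (i).* Let $r$ and $r+\epsilon$ belong to $\Sigma$, with $0<\epsilon\le W-\Omega$. Put $m=\lfloor\log_2((W-\Omega)/\epsilon)\rfloor$. Any two disjoint intervals in $\mathcal F$ of lengths $r$ and $\Omega-r$ form a test set. So do any two of lengths $r+\epsilon$ and $\Omega-r-\epsilon$. Empty intervals are allowed here.

Let $A=[W-\Omega+r,W)$, and let $J$ be its initial segment of length $\epsilon$. For $0\le k<2^m$, define
$$U_k=[k\epsilon,\,(k+1)\epsilon+r)\cup A,\qquad K_k=K_{U_k}.$$
The union is disjoint, so $\tau(K_k)\ge\epsilon$ by (8). Since $U_k\setminus J$ is a test set, (7) gives $K_kP_JK_k\ge\eta K_k$. Hence
$$\tau\Big(P_J\sum_kK_k\Big)\ge2^m\eta\,\epsilon. \tag{10}$$

Next fix $0<l<2^m$, and take $u\in\sum_{k<l}\operatorname{ran}K_k$ and $v\in\sum_{k\ge l}\operatorname{ran}K_k$. The sets $\bigcup_{k<l}U_k$ and $\bigcup_{k\ge l}U_k$ intersect in the test set $S=[l\epsilon,l\epsilon+r)\cup A$. By (7),
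$$|\langle u,v\rangle|=|\langle P_Su,P_Sv\rangle|\le(1-\eta)\|u\|\|v\|,$$
so $\|u+v\|^2\le(2-\eta)(\|u\|^2+\|v\|^2)$. Halving the index range $m$ times yields
$$\Big\|\sum_ku_k\Big\|^2\le(2-\eta)^m\sum_k\|u_k\|^2\qquad(u_k\in\operatorname{ran}K_k).$$
Equivalently, $\|\sum_kK_k\|\le(2-\eta)^m$.

The left side of (10) is therefore at most $(2-\eta)^m\epsilon$. Thus $\eta\le(1-\eta/2)^m\le e^{-m\eta/2}$, which gives $m\le4\kappa^2\ln\kappa$. This is at least as strong as (9) with $\epsilon$ in place of $\Delta$, and that inequality is trivial when $\epsilon>W-\Omega$. Taking the infimum over $\epsilon$ proves $\Delta>0$ and (9).

*Proof of (ii).* Let $B$ be a width in $\mathcal C$, and let $D$ be given by Lemma 4 for $S=[0,B)\cup[W-\Omega+B,W)$. For $0<\epsilon<\min(B,W-\Omega)$, put $J=[B,B+\epsilon)$ and $J'=[0,\epsilon)$. Then $S'=(S\setminus J')\cup J$ is also a test set.

For a unit vector $Z\in L^2(J)$, let $X=Z-DZ$. It satisfies $\Phi X=0$, is supported on $S'\cup J'$, and equals $Z$ on $J$. Hence
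$$\kappa^{-1}\|\Phi\|\le\|\Phi P_{S'}X\|=\|\Phi P_{J'}X\|\le\|\Phi\|\,\|P_{J'}DP_J\|.$$
Fix a finite sum $D_0=\sum_{g\in\Gamma}h_gT_g$ with $\|D-D_0\|<\kappa^{-1}$. Then $P_{J'}D_0P_J\ne0$, so some shift in $D_0$ lies within $\epsilon$ of $-B$. Since $D_0$ does not depend on $\epsilon$, one of its shifts equals $-B$, and $B\in\Gamma$.

The final assertion follows by combining (i) and (ii) with Theorem 1. ∎

**Remark 2.** For a finite catalog, the group generated by the widths is free, and its rank is the dimension of their span over $\mathbb Q$. This rank is the exact number of fundamental frequencies required. The profile $(2,3,4)$ needs one, $(1,\sqrt2)$ needs two, and $(1,\sqrt2,\sqrt3)$ needs three.

**Remark 3.** Nearly equal widths are harder than equal ones. For the single profile $(B-\epsilon,B+\epsilon)$, the best condition number at rate $4B$ tends to infinity as $\epsilon\downarrow0$ by (9), yet it is finite at $\epsilon=0$.

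## V. The Cost of Unknown Widths

Now let $\mathcal C$ contain all profiles, with $N\ge2$. Every union of at most $N$ intervals of measure at most $\Omega$ is then contained in a test set: enlarge it to measure $\Omega$ and cut it into two parts of equal measure. The boundary cannot be reached, so we study how stability is lost as it is approached.

### A. Definitions and Lemmas

Take $Q$ from Lemma 3 and rescale so that $W=1$. In this subsection $R=\tau(Q)<1$ and $\delta=R-\Omega$. For $E\in\{Q,Q^\perp\}$, let $G_S=E(P_S+\eta P_{S^c})E$, acting on $\operatorname{ran}E$, and define
$$F_E(S)=\tau(\ln G_S),\qquad y_E(S)=\eta\,\tau(G_S^{-1}).$$
The quantity $y_Q(S)$ is a smoothed count of the output dimensions that $S$ leaves unused.

**Lemma 5.** Let $0<\eta<1$, and let $J,J_1,\dots,J_n\subseteq S^c$, with the $J_i$ disjoint and of measure $\ell$.

(a) We have $0\le F_E(S\cup J)-F_E(S)\le|J|\ln(1/\eta)$ and $0\le y_E(S)-y_E(S\cup J)\le|J|$.

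(b) For $i\ne j$, the numbers
$$m_{ij}=F_E(S\cup J_i)+F_E(S\cup J_j)-F_E(S)-F_E(S\cup J_i\cup J_j)$$
are nonnegative, and
$$\sum_{i\ne j}m_{ij}\ge\frac{\big(\sum_i[y_E(S)-y_E(S\cup J_i)]\big)^2}{y_E(S)}-n\ell .$$

(c) We have $F_Q(S)-F_{Q^\perp}(S^c)=(R-|S|)\ln\eta$ and $\big|y_Q(S)-y_{Q^\perp}(S^c)-(R-|S|)\big|\le\eta$.

**Lemma 6.** We have $\eta\Omega\le\delta$. Moreover, suppose that $\delta<\Omega$ and put $\beta=5\delta+\eta$. Every union $S$ of at most $N-1$ intervals satisfies
$$\big|y_Q(S)-(R-|S|)_+\big|\le\beta,\qquad\big|y_{Q^\perp}(S^c)-(|S|-R)_+\big|\le\beta .$$

The proofs are in Appendices F and G. Lemma 5(b) adapts the argument behind the Welch bound [20].

### B. Main Result

**Theorem 3.** Let $N\ge2$ and $0<\delta<W-\Omega$. Let $\kappa_N(\delta)$ be the infimum of $\kappa$ over samplers of rate at most $2\mathcal B+\delta$, for the catalog of all profiles. Then
$$\max\Big\{\sqrt{\Omega/\delta},\ c\,(W/\delta)^{1-3/\sqrt N}\Big\}\le\kappa_N(\delta)\le4W/\delta,$$
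where $c>0$ depends only on $N$ and $\Omega/W$.

The upper bound is a standard estimate for a Gaussian MWC. The lower bound shows that, for large $N$, no fixed architecture improves much on its exponent.

*Proof of the upper bound.* Use an MWC with $M$ equal spectral cells and a standard real Gaussian matrix with $p=\lfloor MR/W\rfloor$ rows, where $R=\Omega+\delta$. A test set meets at most $M\Omega/W+4N$ cells, forming at most $2N$ runs. There are at most $(M+1)^{4N}$ such collections of cells.

For a $p\times k$ Gaussian matrix, the extreme singular values lie in $[\sqrt p-\sqrt k-u,\sqrt p+\sqrt k+u]$ except with probability at most $2e^{-u^2/2}$ [21, Thm. II.13]. Apply this to the full matrix and to all these submatrices with $u=M^{1/4}$, and let $M\to\infty$. We obtain
$$\kappa_N(\delta)\le\frac{\sqrt R+\sqrt W}{\sqrt R-\sqrt\Omega}\le\frac{4W}\delta .$$

*Proof of the lower bounds.* The first bound is contained in Lemma 6. For the second, we may assume $N\ge10$, since $\kappa\ge1$. Replacing the rate by $\tau(Q)$ only strengthens the claim, so we use the setting of Section V-A. By decreasing $c$, we may also assume that $\delta$ is small in terms of $N$ and $\Omega$.

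The plan is to show that the slope of $F_Q$ drops by a definite amount at each scale on both sides of $|S|=R$. By Lemma 5(a), the total drop is at most $\ln(1/\eta)$.

*Step 1: one scale.* Put $n=N-1$. For $a\in[0,1/n]^n$, define
$$S(a)=\bigcup_{i=1}^n\Big[\tfrac{i-1}n,\tfrac{i-1}n+a_i\Big),\qquad z(a)=\sum_ia_i-R .$$
Away from the boundary of the cube, let $F$ be the convolution of $a\mapsto F_Q(S(a))$ with a smooth probability density supported in $\{\|a\|_1\le\beta\}$. By Lemma 5,
$$0\le\partial_iF\le\ln(1/\eta),\qquad\mu_{ij}\triangleq-\partial_i\partial_jF\ge0\quad(i\ne j).$$
Let $e_i$ be the coordinate vectors. If $z(a)=\mp d$ and $2\beta\le\ell\le d/2$, we claim that
$$\sum_{i\ne j}\int_0^\ell\!\!\int_0^\ell\mu_{ij}(a\pm ue_i\pm ve_j)\,du\,dv\ge\frac{n^2(\ell-2\beta)^2}{d+2\beta}-n\ell, \tag{11}$$
provided that all points involved stay inside the cube.

For the upper signs, each $a'$ entering the convolution has $\ell\le R-|S(a')|\le d+\beta$. By Lemma 6, $y_Q(S(a'))\le d+2\beta$, and lengthening one interval by $\ell$ lowers $y_Q$ by at least $\ell-2\beta$. Applying Lemma 5(b) and averaging over $a'$ gives (11). For the lower signs, apply the same argument to $Q^\perp$ and $S(a')^c$. The mixed differences are unchanged, by Lemma 5(c).

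*Step 2: the total drop.* Use the coordinates $z$ and $\xi=(a_i-R/n)_{i=2}^n$, which have unit Jacobian. Put $h=\min(\Omega,1-\Omega)/(10n^2)$ and $d_0=\gamma h$, where $\gamma\le1/4$ is chosen below. For small $\delta$, the region $|z|\le h$, $\|\xi\|_\infty\le2h$ lies inside the cube, at distance more than $\beta$ from its boundary. Define
$$\nu(z)=\sum_{i\ne j}\int_{\|\xi\|_\infty\le h+d_0}\mu_{ij}(z,\xi)\,d\xi\qquad(|z|\le d_0).$$
The integral of $\mu_{ij}$ along a segment parallel to $e_j$ is at most $\ln(1/\eta)$. Every such line that meets the region of integration crosses $z=0$ within $\|\xi\|_\infty\le h+2d_0$. Hence
$$\int_{-d_0}^{d_0}\nu(z)\,dz\le n^2(2h)^{n-1}(1+2\gamma)^{n-1}\ln(1/\eta). \tag{12}$$

*Step 3: summing the scales.* Put $\theta=1/\sqrt{2n}$ and $d_1=2\beta/\theta$, which is less than $d_0$ for small $\delta$. For $d_1\le d\le d_0$, take $\ell=\theta d$ in (11), divide by $\ell^2$, and integrate over $\|\xi\|_\infty\le h$. Using $\mu_{ij}\ge0$ and $1/(n\theta)=2\theta$, we get
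$$\int_0^1\!\!\int_0^1\nu\big(\mp d(1-\theta u-\theta v)\big)\,du\,dv\ge n^2(2h)^{n-1}\Big(\frac{1-2\theta}d-\frac{6\beta}{\theta d^2}\Big).$$
Integrate over $d\in[d_1,d_0]$ and add the two signs. The left side becomes at most $(1-2\theta)^{-1}\int_{-d_0}^{d_0}\nu$. Since $\ln(1/\eta)=2\ln\kappa$, (12) yields
$$(1+2\gamma)^{n-1}\ln\kappa\ge(1-2\theta)^2\ln(d_0/d_1)-3 .$$
Finally, $(1-2\theta)^2>1-\sqrt{8/(N-1)}>1-3/\sqrt N$. Choosing $\gamma$ small in terms of $N$ gives $\ln\kappa\ge(1-3/\sqrt N)\ln(d_0/d_1)-3$. By Lemma 6, $d_1\le2(5+1/\Omega)\delta/\theta$, and the bound follows. ∎

## VI. Conclusion

We have determined when a fixed converter reaches the minimal blind sampling rate. Unknown locations never prevent it. The widths must come from a finite list and must be integer combinations of the converter's fundamental frequencies. For unknown widths and many subbands, the best noise amplification is nearly inversely proportional to the excess rate.

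Theorem 1 establishes feasibility only. It uses an ideal filter, its bound on $\kappa$ is far above the lower bound (9), and we give no efficient decoder. We leave open whether the frequencies in Corollary 1 can be chosen real, and what the exact exponent in Theorem 3 is for each $N$.

## Appendix A: Proof of Lemma 1

A spectrum on a test set is the difference of two elements of $\mathcal M(\mathcal C)$, one for each profile. Conversely, a difference is supported on the intervals of two profiles, which may overlap. Whenever two intervals overlap, replace them by one interval in $\mathcal F$ that contains both and whose length is the sum of theirs. This is possible because $\Omega<W$. After finitely many steps the intervals are disjoint. Cutting them back into the original lengths shows that their union is a test set. ∎

## Appendix B: Proof of Lemma 2

Let $V_1,\dots,V_q$ be the components of $S^c$ from left to right, so that $q\le2N+1$. Let $r_i\in\Sigma$ be the measure of the part of $S$ to the left of $V_i$. The intervals $J_i=V_i-r_i$ tile $[0,W-\Omega)$ in order, and the $r_i$ increase. Hence the continuous function $\phi$ with $\phi(0)=0$ and slope $2\lambda r_i$ on $J_i$ is convex and nonnegative.

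Write $Z=e^{-\phi}Y$. For $f\in J_i$,
$$e^{\lambda r_i^2+\phi(f)}(HZ)(f+r_i)=Y(f)+\sum_{r\ne r_i}w_r(f)\,Y(f+r_i-r), \tag{13}$$
where terms with argument outside $[0,W-\Omega)$ are absent. With $d=r_i-r$, convexity gives
$$\ln w_r(f)=-\lambda d^2-\big[\phi(f+d)-\phi(f)-2\lambda r_id\big]\le-\lambda d^2 .$$

Write the right side of (13) as $(I+L)Y$. By (2), $\|P_{J_i}LY\|\le\|Y\|/(4N)$ for each $i$. Thus $\|L\|\le\sqrt{2N+1}/(4N)<1/2$, and $I+L$ has an inverse of norm at most $2$.

The map sending $f\in J_i$ to $f+r_i$ is a measure-preserving bijection onto $S^c$. The factors $e^{\phi}$ and $e^{\lambda r_i^2+\phi}$ lie in $[1,\Theta]$. Therefore $P_{S^c}H$ is invertible, and $\|Z\|\le\|Y\|\le2\Theta\|P_{S^c}HZ\|$. ∎

## Appendix C: Proof of Corollary 1

Use the single profile $(\ell_1/2,\dots,\ell_m/2)$, so that every set in the statement is a test set. Increase $\lambda$ until $\#\Sigma\cdot\Omega e^{-\lambda\Delta^2}\le\Delta/2$. Let $\{z_k\}$ be the zeros of $G(z)=\sum_rc_re^{\mathrm j2\pi rz}$. Outside a horizontal strip, $|e^{-\mathrm j\pi\Omega z}G(z)|$ is comparable to $e^{\pi\Omega|\operatorname{Im}z|}$.

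At a given $z$, the moduli of the terms are proportional to $e^{-\lambda(r-\rho)^2}$, where $\rho=-\pi\operatorname{Im}z/\lambda$. Let $r'$ and $r''$ be the nearest and second nearest points of $\Sigma$ to $\rho$. Two of any three points lie on the same side of $\rho$, so every other $r$ has $|r-\rho|\ge|r'-\rho|+\Delta$. Its term is at most $e^{-\lambda\Delta^2}$ times the largest one, and the largest is at least $c_0=1$. At a zero of $G$ we thus have
$$|G'(z)|=2\pi\Big|\sum_r(r-r'')c_re^{\mathrm j2\pi rz}\Big|\ge\pi\Delta .$$
Since $G''$ is bounded on strips, the zeros are simple and separated.

The Levin–Golovin theorem [22, Ch. 4] states that, for an entire function of exponential type with this growth and with simple separated zeros, $\{e^{\mathrm j2\pi z_kf}\}$ is a Riesz basis of $L^2[0,\Omega)$. So $\Psi X=(x(z_k))_k$ maps $L^2[0,\Omega)$ isomorphically onto $\ell^2$. It is bounded on $L^2(\mathcal F)$ by the Plancherel–Pólya inequality. It vanishes on the range of $H$, which acts in time as multiplication by $G$.

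The derivation of (5) now bounds $\Psi$ below on $L^2(S)$, uniformly in $S$. It also maps $L^2(S)$ onto $\ell^2$, since $L^2(\mathcal F)=L^2(S)+\operatorname{ran}H$ by Lemma 2. ∎

## Appendix D: Proof of Lemma 3

On $L^2(\mathbb R)\oplus\ell^2$, let $\mathcal A$ be the $C^*$-algebra generated by the $P_S$, the map $\Phi$, and the identity $I_0$ of $\ell^2$. Its unit is $P_{\mathcal F}+I_0$. Let $\chi_u$ restrict signals to $|t|\le u$ and sequences to $|t_k|\le u$. Then $\operatorname{Tr}(\chi_uP_S\chi_u)=2u|S|$, and $\|A\chi_u\|_{\rm HS}^2=O(u)$ for all $A\in\mathcal A$.

For a given $v$, there are $O(1+\min(|v|,u))$ indices $k$ such that exactly one of $t_k$ and $t_k+v$ lies in $[-u,u]$. By dominated convergence,
$$\|\chi_u\Phi-\Phi\chi_u\|_{\rm HS}^2\le C\int\psi(v)^2\big(1+\min(|v|,u)\big)\,dv=o(u).$$
The same estimate holds for $P_S$, which acts in time as convolution with an $L^2$ function.

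Define $\tau(A)=\lim\operatorname{Tr}(\chi_uA\chi_u)/(2u)$ along a free ultrafilter on the positive integers. This functional is positive, with $\tau(P_S)=|S|$ and $\tau(I_0)\le R$. If $A$ is a generator or its adjoint and $A'\in\mathcal A$, then
$$\operatorname{Tr}\chi_u(AA'-A'A)\chi_u=\operatorname{Tr}\chi_uA(1-\chi_u)A'\chi_u-\operatorname{Tr}\chi_uA'(1-\chi_u)A\chi_u=o(u)$$
by the Cauchy–Schwarz inequality. So $\tau$ is a trace.

In its GNS representation, $\tau$ extends to a faithful normal trace on the generated von Neumann algebra [23, Ch. V], and operator inequalities are preserved. Let $Q$ be the support projection of $\Phi^*\Phi$ there. By the polar decomposition, $Q$ is equivalent to a subprojection of $I_0$, so $\tau(Q)\le R$. By Lemma 1,
$$\eta\|\Phi\|^2P_S\le P_S\Phi^*\Phi P_S\le\|\Phi\|^2P_SQP_S .$$
Compressing the algebra by $P_{\mathcal F}$ completes the proof. ∎

## Appendix E: Proof of Lemma 4

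Let $\mathcal A_\Gamma$ be the norm closure of the finite sums $\sum_{g\in\Gamma}h_gT_g$, with $h_g$ supported on $\mathcal F\cap(\mathcal F+g)$. This is a unital $C^*$-algebra on $L^2(\mathcal F)$. By (1), $\Phi\in\mathcal A_{\mathbb R}$, and by assumption $\Phi^*\Phi\in\mathcal A_\Gamma$.

Let $b_v(f)=e^{\mathrm j2\pi vf}$ on $\mathcal F$. For a finite sum $A$, we have $\langle Ab_v,b_v\rangle=\sum_ge^{-\mathrm j2\pi vg}\int h_g$. Hence $v\mapsto\langle Ab_v,b_v\rangle$ is uniformly almost periodic for every $A\in\mathcal A_{\mathbb R}$. Let $\tau_0(A)$ be its mean. On finite sums $\tau_0(A)=\int h_0$, so translation invariance of the integral makes $\tau_0$ a trace. It is faithful, because a nonnegative almost periodic function with mean zero vanishes and the $b_v$ span a dense subspace.

By stability, $V=(P_S\Phi^*\Phi P_S+P_{S^c})^{-1}P_S$ exists, and it belongs to $\mathcal A_\Gamma$. The operator $\Phi V\Phi^*$ is the orthogonal projection onto $\Phi L^2(S)$. It is dominated by $P_{[0,\Omega)}$ and has trace $\tau_0(V\Phi^*\Phi P_S)=|S|=\Omega$. By faithfulness, it equals $P_{[0,\Omega)}$. Thus $D=V\Phi^*\Phi\in\mathcal A_\Gamma$ satisfies $\Phi D=\Phi$. ∎

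## Appendix F: Proof of Lemma 5

We use the Fuglede–Kadison determinant $\ln\det A=\tau(\ln|A|)$. It is multiplicative on invertible elements and satisfies $\ln\det e^A=\operatorname{Re}\tau(A)$ [24]. On $\operatorname{ran}E$, put
$$M_J=(1-\eta)G_S^{-1/2}EP_JEG_S^{-1/2},\qquad C_J=M_J(I+M_J)^{-1},\qquad Y=\eta G_S^{-1}.$$
Then $0\le M_J\le(\eta^{-1}-1)I$, $0\le C_J\le(1-\eta)I$ and $0\le Y\le I$. The common support of $M_J$ and $C_J$ has trace at most $|J|$.

(a) Since $G_{S\cup J}=G_S^{1/2}(I+M_J)G_S^{1/2}$, the two differences equal $\tau(\ln(I+M_J))$ and $\tau(YC_J)$. The bounds follow.

(b) Write $M_i=M_{J_i}$ and $C_i=C_{J_i}$. The identity $I+M_i+M_j=(I+M_i)(I-C_iC_j)(I+M_j)$ gives
$$m_{ij}=\sum_{k\ge1}\frac1k\,\tau\big((C_i^{1/2}C_jC_i^{1/2})^k\big)\ge\tau(C_iC_j)\ge0 .$$
Let $C=\sum_iC_i$. Since $\tau(C_i^2)\le\ell$, we get $\sum_{i\ne j}m_{ij}\ge\tau(C^2)-n\ell$. The claim follows from $\tau(YC)^2\le\tau(Y^2)\tau(C^2)\le y_E(S)\tau(C^2)$.

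(c) Let $w=P_S+\eta P_{S^c}$. The Schur complement factorization gives
$$\ln\det w=\ln\det(QwQ)-\ln\det(Q^\perp w^{-1}Q^\perp).$$
Now $\ln\det w=(1-|S|)\ln\eta$ and $\eta w^{-1}=P_{S^c}+\eta P_S$, which yields the first identity for every $\eta\in(0,1)$. Since $\partial_\eta G_S=(E-G_S)/(1-\eta)$, we have $\eta\,\partial_\eta F_E=(y_E-\eta\tau(E))/(1-\eta)$. Differentiating the first identity therefore gives
$$y_Q(S)-y_{Q^\perp}(S^c)=R-|S|+\eta(R+|S|-1),$$
and $\big|R+|S|-1\big|\le1$. ∎

## Appendix G: Proof of Lemma 6

Let $\delta<\epsilon\le1-\Omega$ and $U=[0,\Omega+\epsilon)$. By (8), there is a unit vector $v\in\operatorname{ran}K_U$. For each interval $J\subset U$ of length $\epsilon$, the set $U\setminus J$ is a test set, so $\|P_Jv\|^2\ge\eta$ by (7). There are at least $\Omega/\epsilon$ disjoint such intervals. Letting $\epsilon\downarrow\delta$ gives $\eta\Omega\le\delta$.

Next suppose that $|S|=\Omega-\delta=R-2\delta$. By (6), $A=P_SQP_S$ is invertible on $\operatorname{ran}P_S$. The operator $\Pi=Q-QA^{-1}Q$ is a projection of trace $2\delta$.

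For an interval $J\subseteq S^c$ of length at most $\delta$, let $D=P_J-A^{-1}QP_J$. Then $D=P_{S\cup J}D$ and $QD=\Pi P_J$. Since $S\cup J$ is contained in a test set, (6) gives
$$\eta\,P_JQA^{-2}QP_J\le\eta D^*D\le D^*QD=P_J\Pi P_J .$$
Take traces and sum over a partition of $S^c$ into such intervals. Using $P_SQP_{S^c}QP_S=A-A^2$, we obtain $\eta(\tau(A^{-1})-|S|)\le2\delta$. Hence $\eta\tau(A^{-1})\le3\delta$.

On $\operatorname{ran}Q$, the operator $QP_SQ$ has null projection $\Pi$, and its remaining part is unitarily equivalent to $A$. Therefore
$$y_Q(S)=2\delta+\eta\,\tau\big((\eta P_S+(1-\eta)A)^{-1}\big)\le2\delta+\eta\tau(A^{-1})\le5\delta .$$

Any other union of at most $N-1$ intervals can be shrunk or enlarged to measure $R-2\delta$ without increasing the number of intervals. Lemma 5(a) then gives $y_Q(S)\le(R-|S|)_++5\delta$ in general. The remaining three inequalities follow from Lemma 5(c) and the nonnegativity of $y_Q$ and $y_{Q^\perp}$. ∎

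## References

[1] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[2] M. Mishali and Y. C. Eldar, "Blind multiband signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[3] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP*, 1996.

[4] M. Mishali and Y. C. Eldar, "From theory to practice: Sub-Nyquist sampling of sparse wideband analog signals," *IEEE J. Sel. Topics Signal Process.*, vol. 4, 2010.

[5] A. Rosenthal, A. Linden, and M. Horowitz, "Multi-rate asynchronous sampling of sparse multi-band signals," arXiv:0807.1222, 2008.

[6] D. Xiao and J. Wang, "Sub-Nyquist sampling for reaching theoretical minimal sampling rate boundary," arXiv:2604.24434, 2026.

[7] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

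[8] B. Matei and Y. Meyer, "Simple quasicrystals are sets of stable sampling," *Complex Var. Elliptic Equ.*, vol. 55, 2010.

[9] T. J. Lim and M. Franceschetti, "Deterministic coding theorems for blind sensing: Optimal measurement rate and fractal dimension," arXiv:1708.05769, 2017.

[10] Yu. Lyubarskii and I. Spitkovsky, "Sampling and interpolation for a lacunary spectrum," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 126, 1996.

[11] G. Kozma and S. Nitzan, "Combining Riesz bases," *Invent. Math.*, vol. 199, 2015.

[12] N. Lev, "Riesz bases of exponentials on multiband spectra," *Proc. Amer. Math. Soc.*, vol. 140, 2012.

[13] G. Kozma and N. Lev, "Exponential Riesz bases, discrepancy of irrational rotations and BMO," *J. Fourier Anal. Appl.*, vol. 17, 2011.

[14] V. E. Katsnelson, "Sampling and interpolation for functions with multi-band spectrum: The mean-periodic continuation method," in *Wiener-Symposium (Grossbothen, 1994)*, Leipzig, 1996.

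[15] M. Olschowka and A. Neumaier, "A new pivoting strategy for Gaussian elimination," *Linear Algebra Appl.*, vol. 240, 1996.

[16] G. Kozma, S. Nitzan, and A. Olevskii, "A set with no Riesz basis of exponentials," *Rev. Mat. Iberoam.*, vol. 39, 2023.

[17] Z. Wan, "Sets with no Riesz bases of exponentials," arXiv:2609.16674, 2026.

[18] V. I. Gurarii and N. I. Gurarii, "Bases in uniformly convex and uniformly smooth Banach spaces," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 35, 1971.

[19] R. C. James, "Super-reflexive spaces with bases," *Pacific J. Math.*, vol. 41, 1972.

[20] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] R. M. Young, *An Introduction to Nonharmonic Fourier Series*. Academic Press, 1980.

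[23] M. Takesaki, *Theory of Operator Algebras I*. Springer, 1979.

[24] B. Fuglede and R. V. Kadison, "Determinant theory in finite factors," *Ann. of Math.*, vol. 55, 1952.
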